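# A Short Analysis of Pure Exploration with Heavy-Tailed Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Shao, Lyu and King state two theorems on best arm identification under martingale noise with a finite $p$-th moment, $p\in(1,2]$: one for fixed confidence and one for fixed budget. Each covers the empirical average (EA) and the truncated empirical average (TEA). This paper makes three contributions. First, we control both estimators, at a fixed time and uniformly in time, by one linear recursion that uses no outside concentration inequality. Second, we deduce the fixed-budget theorem in full, with a better exponent for TEA. Third, we show that the fixed-confidence theorem is false as stated, and we prove a corrected form from the same recursion. For TEA, the original bound holds unchanged unless the smallest gap is exponentially small in a power of $K/\delta$.

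## 1 Introduction

In pure exploration of Multi-Armed Bandits (MAB), a learner samples $K$ arms and then names the one it believes has the largest mean. Yu et al. (2018) study this task for heavy-tailed payoffs that need not be independent. Their Theorem 1 bounds the sample complexity of successive elimination (SE), and their Theorem 2 bounds the error probability of successive rejects (SR).

The difficulty in both theorems is the concentration of the estimators. For EA, the original analysis imports the von Bahr–Esseen inequality. For TEA, it centers the truncated payoffs, bounds their bias, range and variance, and imports Bernstein's inequality for martingales. These steps control one time only, whereas SE needs control at all times. The original proof of Theorem 1 does not supply that control.

We replace these steps, and supply the missing one, by finding for each estimator a nonnegative process with
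$$\mathbb E[W_t\mid \text{past}]\le(1-\eta_t)W_{t-1}+\eta_t,\qquad 0\le\eta_t\le 1/t.$$
The results are as follows.

- Theorem 2 of Yu et al. is proved at full strength for both estimators.
- Their Theorem 1 cannot be proved at full strength. For every $p\in(1,2]$ and $\delta<1/2$, no algorithm satisfies either of its bounds on all instances.
- Its TEA bound is proved for the original algorithm, with the original constants, whenever the logarithm of that bound is at most $(2K/\delta)^{3/2}-1$. With slightly wider confidence intervals, both parts hold for all gaps, at the cost of an iterated logarithm for TEA and a power of a logarithm for EA.

## 2 Preliminary and Related Work

We fix the model, record the two claims under study, and discuss earlier arguments.

### 2.1 Notations

There are $K\ge2$ arms with means $\mu(1)>\mu(2)\ge\dots\ge\mu(K)$. The gaps are $\Delta_k=\mu(1)-\mu(k)$ for $k\geq2$, and $\Delta_1=\Delta_2$. An algorithm returns an arm $\mathsf{Out}$, and $T$ denotes its number of pulls or its budget. Throughout, $p\in(1,2]$, $\delta\in(0,1)$, logarithms are natural, and
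$$q=\frac p{p-1}\ge2,\qquad R=\frac{2K}\delta>4,\qquad x_+=\max\{x,0\}.$$

### 2.2 Assumptions and Problem Definition

Each arm is chosen from the past observations. Conditionally on the past, a payoff $X$ of arm $k$ has mean $\mu(k)$. For EA, the conditional expectation of $|X-\mu(k)|^p$ is at most $C$. For TEA, that of $|X|^p$ is at most $B$. The original proof also uses the latter bound conditionally.

We index the payoffs of each arm by its own pulls. Let $X_t(k)$ be the $t$-th payoff of arm $k$, and let $\mathcal G_{t-1}(k)$ be the history just before it. If that pull never occurs, take the whole history and set $X_t(k)=\mu(k)$. The assumptions then hold for $X_t(k)$ given $\mathcal G_{t-1}(k)$, since arms are chosen from the past and, for TEA, $|\mu(k)|^p\le B$.

**Fixed confidence.** Put $h_k=(20B^{1/p}/\Delta_k)^q$ and
$$N_k=\Big(\frac{2^{2p+1}KC}{\Delta_k^p\,\delta}\Big)^{\frac1{p-1}}\ \text{ for EA},\qquad N_k=h_k\log R\ \text{ for TEA}.$$
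Theorem 1 of Yu et al. claims that SE satisfies
$$\mathbb P\Big[\mathsf{Out}=1\text{ and }T\le\sum_{k=1}^KN_k\Big]\ge1-\delta.\tag{1}$$
They print "$T\ge$" but describe the result as an upper bound. Remark 5 shows that the claim fails under either reading.

**Fixed budget.** Let $T>K$ and $0<\underline\Delta\le\min\{1,\Delta_2\}$. Put
$$M=\frac{T-K}{\sum_{i=1}^K1/i},\quad H=\max_k\frac{k^{p-1}}{\Delta_k^{p}},\quad \bar B_1=\frac14\bigg[\Big(\frac{\underline\Delta^p}{3Bp}\Big)^{\frac1{p-1}}-\Big(\frac{\underline\Delta^p}{3Bp^p}\Big)^{\frac1{p-1}}\bigg].$$
Their Theorem 2 claims that SR satisfies
$$\mathbb P[\mathsf{Out}\ne1]\le K(K-1)\cdot\begin{cases}2^pCH\,M^{1-p}&\text{for EA},\\ \exp\big(-M\bar B_1\underline\Delta^{q}/K\big)&\text{for TEA}.\end{cases}\tag{2}$$

### 2.3 Related Work

SE is due to Even-Dar et al. (2002) and SR to Audibert and Bubeck (2010). Our reductions from the algorithms to tail bounds are theirs. Bubeck et al. (2013) analyzed TEA through its bias and Bernstein's inequality. Glynn and Juneja (2015) and Kagrecha et al. (2020) take that route for best arm identification with independent payoffs. We know of no proof of (2) for martingale payoffs other than the original.

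Time-uniform bounds of iterated-logarithm order are known for other heavy-tailed estimators. Wang and Ramdas (2023) and Whitehouse et al. (2024) obtain them by stitching, that is, by combining separately tuned supermartingales over blocks of time. The closest argument to our time-uniform step is that of Koolen et al. (2025). For sub-Gaussian data, they construct a process with logarithmic drift from a mixture integral and compare it with a growing threshold. Our processes need neither blocks nor mixtures.

The individual devices below have earlier sources.

- Inequality (5) is a one-sided form of the usual smoothness proof of the inequality of von Bahr and Esseen (1965).
- Inequality (6) says that hard truncation obeys an influence-function bound of the kind introduced by Catoni (2012) and extended to $p<2$ by Chen et al. (2021).
- The concavity step for a changing scale is familiar from exponential weights with a decreasing learning rate (Györfi and Ottucsák, 2007).
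- The stopping argument is that of Chow (1960) and Robbins and Siegmund (1971).
- For $p=2$, the obstruction in Section 4 is due to Farrell (1964), and Jamieson et al. (2014) applied it to bandits. Chen and Li (2015) also compare many scales against a zero-gap instance.

Our contribution is to combine these devices into one short argument for both estimators, and to extend the obstruction to the whole range $p\in(1,2]$ of this model.

## 3 Algorithms and Analyses

We prove one lemma and then apply it to each algorithm.

### 3.1 Empirical Estimations of Expected Payoffs

Fix an arm and drop it from the notation. Write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal G_{t-1}]$. Both estimators have the form $\hat\mu_t=\frac1t\sum_{i\le t}Y_i$, and each has a radius $r_t(a)$ for $a>0$.

- For EA, $Y_t=X_t$ and $r_t(a)=(Ca/t^{p-1})^{1/p}$.
- For TEA, $Y_t=X_t\mathbb 1_{[|X_t|\le b_t]}$. The levels $b_t>0$ are deterministic, with $b_t$ nondecreasing and $b_t/t$ nonincreasing. The radius is
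$$r_t(a)=\frac{V_t+b_t\log a}{t},\qquad V_t=B\sum_{i\le t}b_i^{1-p}.$$

**Lemma 1.** *For either estimator, each sign $\sigma\in\{-1,1\}$, each $n\geq1$, each $a>0$, and all numbers $0<a_1\le a_2\le\cdots$,*
$$\mathbb P\big[\sigma(\hat\mu_n-\mu)\ge r_n(a)\big]\le\frac1a,\tag{3}$$
$$\mathbb P\big[\exists\, t\le n:\ \sigma(\hat\mu_t-\mu)\ge r_t(a_t)\big]\le\sum_{t=1}^n\frac1{t\,a_t}.\tag{4}$$

*Proof.* Let $Z_t=\sigma\sum_{i\le t}(Y_i-\mu)$. Set $W_0=0$ and, for $t\geq1$,
$$W_t=\frac{(Z_t)_+^p}{Ct}\ \text{ for EA},\qquad W_t=\exp\Big(\frac{Z_t-V_t}{b_t}\Big)\ \text{ for TEA}.$$
Then $\sigma(\hat\mu_t-\mu)\ge r_t(a)$ is equivalent to $W_t\ge a$. We claim that
$$\mathbb E_{t-1}W_t\le(1-\eta_t)W_{t-1}+\eta_t\quad\text{for constants }\eta_t\in[0,1/t].\tag{$*$}$$

For EA, integrating $|(z+u)_+^{p-1}-z_+^{p-1}|\le|u|^{p-1}$ between $0$ and $y$ gives
$$(z+y)_+^p\le z_+^p+p\,z_+^{p-1}y+|y|^p.\tag{5}$$
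Take $z=Z_{t-1}$ and $y=\sigma(X_t-\mu)$. Then $\mathbb E_{t-1}(Z_t)_+^p\le(Z_{t-1})_+^p+C$, which is $(*)$ with $\eta_t=1/t$.

For TEA, every real $y$ satisfies
$$\exp\big(y\mathbb 1_{[|y|\le1]}\big)\le1+y+|y|^p.\tag{6}$$
Indeed, $e^y\le1+y+y^2$ when $|y|\le1$, and $y+|y|^p\ge0$ otherwise. Taking $y=\sigma X_t/b_t$ and using $1+x\le e^x$ gives
$$\mathbb E_{t-1}e^{\sigma Y_t/b_t}\le e^{\sigma\mu/b_t+B/b_t^p}.$$
For $t=1$ this is $(*)$ with $\eta_1=1$. For $t\ge2$, put $\eta_t=1-b_{t-1}/b_t\in[0,1/t]$. By concavity,
$$\mathbb E_{t-1}W_t\le e^{(Z_{t-1}-V_{t-1})/b_t}=W_{t-1}^{1-\eta_t}\le(1-\eta_t)W_{t-1}+\eta_t.$$

Now $(*)$ gives $\mathbb EW_n\le1$ by induction, so (3) is Markov's inequality. For (4), let $U_t=W_t/a_t$ and $U_0=0$, and let $\tau$ be the first $t$ with $U_t\ge1$. By $(*)$ we have $\mathbb E_{t-1}[U_t-U_{t-1}]\le1/(ta_t)$. Hence
$$\mathbb P[\tau\le n]\le\mathbb EU_{\min\{\tau,n\}}=\sum_{t=1}^n\mathbb E\big[(U_t-U_{t-1})\mathbb 1_{[\tau\ge t]}\big]\le\sum_{t=1}^n\frac1{ta_t}.\qquad\square$$

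**Remark 1.** For EA, the unconditional bound $\mathbb E|X_t-\mu|^p\le C$ is enough. The last term of $(*)$ is then multiplied by a nonnegative variable of mean at most one, and (3) and (4) follow in the same way.

### 3.2 Pure Exploration with Fixed Confidence

#### 3.2.1 Description of SE

In round $t$, SE pulls each active arm once. It then removes every arm whose estimate is more than $2c_t$ below the largest active estimate. It stops when one arm remains. Given a sequence $R_t$, write $L_t=\log R_t$ and set
$$c_t=\Big(\frac{CR_t}{t^{p-1}}\Big)^{1/p}\ \text{ for EA},\qquad c_t=5B^{1/p}\Big(\frac{L_t}t\Big)^{1/q},\quad b_t=\Big(\frac{Bt}{L_t}\Big)^{1/p}\ \text{ for TEA}.$$

The *original tuning* is $R_t=R$. This is the tuning in the proof of Yu et al., although their pseudocode omits the factor $K$. The *corrected tuning* is
$$R_t=2R\log^2(et)\ \text{ for EA},\qquad R_t=\max\{R,\,2\log(et)\}\ \text{ for TEA}.$$

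#### 3.2.2 Theoretical Guarantee of SE

Let $n_k$ be the first $t\geq1$ with $4c_t\le\Delta_k$. Then $n_2=\max_kn_k$. Under the original tuning, $n_k=\lceil N_k\rceil$.

**Theorem 1.** *SE returns arm 1 after at most $\sum_kn_k$ pulls, except with probability at most*

- *$\delta\log(en_2)$ for EA with the original tuning;*
- *$\delta R^{-2}\log(en_2)$ for TEA with the original tuning;*
- *$\delta$ for either estimator with the corrected tuning.*

*Proof.* For EA, take $a_t=R_t$, so that $r_t(a_t)=c_t$.

For TEA, take $a_t=R_t^3$. Both tunings have $L_t\geq1$ and $0\le L_{t+1}-L_t\le1/t$. Thus $L_t$ and $t/L_t$ are nondecreasing, and the levels $b_t$ meet the conditions of Lemma 1. Moreover,
$$V_t\le B^{1/p}L_t^{1/q}\sum_{i\le t}i^{-1/q}\le p\,b_tL_t,$$
so $r_t(a_t)\le5b_tL_t/t=c_t$.

Apply (4) to each arm and sign. Except with probability at most
$$2K\sum_{t\le n_2}\frac1{ta_t},\tag{7}$$
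we have $|\hat\mu_t(k)-\mu(k)|<c_t$ for all $k$ and all $t\le n_2$. On this event arm 1 survives those rounds. If an arm $k\ne1$ is still active in round $n_k$, it trails arm 1 by more than $\Delta_k-2c_{n_k}\ge2c_{n_k}$ and is removed. So SE returns arm 1, having pulled each arm $k$ at most $n_k$ times.

For the original tuning, bound (7) using $\sum_{t\le n}1/t\le\log(en)$. For the corrected tuning, both estimators have $a_t\ge2R\log^2(et)$. Comparison with an integral gives $\sum_{t\ge1}1/(t\log^2(et))\le2$, so (7) is at most $2K/R=\delta$. $\square$

**Remark 2 (the exact original bound).** For TEA with the original tuning, (1) holds without rounding whenever
$$\log(eN_2)\le(2K/\delta)^{3/2}.\tag{8}$$
To see this, use $a_t=R^{5/2}$ in the proof, which gives $r_t(a_t)\le0.9c_t$. Arm $k$ is then removed once $3.8c_t\le\Delta_k$, that is, by round $\lceil0.95^qN_k\rceil$. This is at most $N_k$, because $\Delta_k\le2B^{1/p}$ gives $N_k\ge h_k\ge100$. The failure probability is at most $\delta R^{-3/2}\log(eN_2)\le\delta$. For example, when $K=10$ and $\delta=0.04$, condition (8) allows all $N_2\le e^{11000}$.

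**Remark 3 (the cost of the correction).** For TEA with the corrected tuning,
$$n_k\le\big\lceil h_k\log\max\{2K/\delta,\ \log^2h_k\}\big\rceil.$$
It suffices to check that $t\ge h_k\log(2\log(et))$ for $t\ge t_0=2h_k\log\log h_k$. Since $h_k\ge100$, we have $2\log(et_0)\le4\log h_k\le\log^2h_k$, which settles $t=t_0$. Beyond $t_0$, the right side has derivative below one.

For EA, $n_k$ is the first $t$ with $t^{p-1}\ge2N_k^{p-1}\log^2(et)$. It therefore exceeds $\lceil N_k\rceil$ by a factor $O_p(\log^{2/(p-1)}(e\lceil N_k\rceil))$.

### 3.3 Pure Exploration with Fixed Budget

#### 3.3.1 Description of SR

SR has phases $j=1,\dots,K-1$. In phase $j$, it brings every active arm to $m_j=\lceil M/(K+1-j)\rceil$ pulls and rejects an arm with the smallest estimate. TEA uses the constant level $b_t=b=(3Bp/\underline\Delta)^{1/(p-1)}$. These are the choices of Yu et al.

#### 3.3.2 Theoretical Guarantee of SR

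**Theorem 2.** *SR satisfies (2). For TEA it satisfies the stronger bound*
$$\mathbb P[\mathsf{Out}\ne1]\le K(K-1)\exp\Big(-\frac{M\underline\Delta}{6bK}\Big).$$

*Proof.* Suppose that arm 1 is rejected in phase $j$. That phase has $K+1-j$ active arms, so some arm $k\ge K+1-j$ has $\hat\mu_{m_j}(k)\ge\hat\mu_{m_j}(1)$. Therefore
$$\hat\mu_{m_j}(k)-\mu(k)\ge\Delta_k/2\qquad\text{or}\qquad\mu(1)-\hat\mu_{m_j}(1)\ge\Delta_k/2.$$
As $j$ and $k$ vary, this lists $K(K-1)$ events, each with $m_j\ge M/k$. We bound each by (3).

For EA, choose $a$ with $r_{m_j}(a)=\Delta_k/2$. Then
$$\frac1a=\frac{2^pC}{m_j^{p-1}\Delta_k^p}\le2^pCHM^{1-p}.$$

For TEA, choose $\log a=m_j\underline\Delta/(6b)\ge M\underline\Delta/(6bK)$. Then $r_{m_j}(a)=\underline\Delta/(3p)+\underline\Delta/6\le\Delta_k/2$, which gives the stated bound. It implies (2) because $\underline\Delta\le1$ and
$$\bar B_1=\Big(1-\frac1p\Big)\frac{\underline\Delta}{4b}\le\frac{\underline\Delta}{8b}.\qquad\square$$

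## 4 A Counterexample for Fixed Confidence

This section shows why (1) had to be amended. The proofs above do not depend on it.

For $K=2$, $B=1$, $C=4$ and gap $\Delta$, both sample bounds in (1) have the form $A\Delta^{-q}$, where $A$ depends only on $p$ and $\delta$. The next theorem therefore refutes both for every $\delta<1/2$.

**Theorem 3.** *Let $p\in(1,2]$, $A\ge1$ and $\varepsilon\in(0,1)$. Put $\kappa=Aq/2$, $\rho=\varepsilon/(3\sqrt\kappa)$ and $J=\lceil4e^\kappa/\varepsilon^2\rceil$. For every algorithm there is a two-armed instance with independent payoffs, moment bounds $B=1$ and $C=4$, and gap $\Delta\in[\rho^J,1)$, on which*
$$\mathbb P\big[\mathsf{Out}\text{ is optimal and }T\le A\Delta^{-q}\big]\le\tfrac12+\varepsilon.$$
*For $p=2$, the payoffs of each arm are also identically distributed.*

*Proof.* Let $x_t=\max\{1,(t/A)^{1/p}\}$ if $p<2$, and $x_t=1$ if $p=2$. For $|\theta|<1$, define $\mathbb P_\theta$ as follows. One arm always pays zero. The other has independent payoffs $X_t$. If $|\theta|x_t^{p-1}\le1$, then
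$$\mathbb P_\theta[X_t=\pm x_t]=\tfrac12x_t^{-p}\big(1\pm\theta x_t^{p-1}\big),\qquad\mathbb P_\theta[X_t=0]=1-x_t^{-p}.$$
Otherwise $X_t=\theta$. In both cases $X_t$ has mean $\theta$, raw $p$-th moment at most $1$, and central $p$-th moment at most $2^p\le4$.

For $n\le A|\theta|^{-q}$, the first case applies to every $t\le n$. The likelihood ratio $\Lambda_n$ of $(X_1,\dots,X_n)$ under $\mathbb P_\theta$ against $\mathbb P_0$ then satisfies
$$\mathbb E_0\Lambda_n^2=\prod_{t\le n}\big(1+\theta^2x_t^{p-2}\big)\le\exp\Big(\theta^2\int_0^n(t/A)^{2/q-1}\,dt\Big)=\exp\big(\kappa\theta^2(n/A)^{2/q}\big).\tag{9}$$
The events $\{T\le n,\ \mathsf{Out}=k\}$ depend only on these $n$ payoffs and on the algorithm's own randomness.

Let $s_j=\lfloor A\rho^{-jq}\rfloor$. By disjointness, some $j\in\{1,\dots,J\}$ has $\mathbb P_0[s_{j-1}<T\le s_j]\le1/J$. Also, for one of the two arms $k$, the event $E=\{T\le s_{j-1},\ \mathsf{Out}=k\}$ has $\mathbb P_0[E]\le1/2$. Choose $\theta=\pm\rho^j$ with the sign that makes $k$ optimal. By Cauchy–Schwarz and (9),
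$$\mathbb P_\theta[E]\le\tfrac12+\mathbb E_0|\Lambda_{s_{j-1}}-1|\le\tfrac12+\sqrt{e^{\varepsilon^2/9}-1}\le\tfrac12+\tfrac\varepsilon2,$$
$$\mathbb P_\theta[s_{j-1}<T\le s_j]\le\sqrt{e^\kappa/J}\le\tfrac\varepsilon2.$$
Adding these two bounds proves the theorem. $\square$

**Remark 4.** For TEA with $K=2$ and $B=1$, we have $A=2\cdot20^q\log R$, so $e^\kappa$ is a power of $R$. Taking $\varepsilon=1/4$ and $\delta<1/4$, claim (1) fails on an instance with $\log(eN_2)\le R^{O_p(1)}$. For two arms, condition (8) is therefore best possible up to the value of its exponent.

**Remark 5.** With a constant $R_t$, even the correctness claim alone fails. Take $p=2$ above. Then $tc_t$ is a constant multiple of $\sqrt t$, and truncation affects only finitely many payoffs. By the law of the iterated logarithm, SE stops almost surely under $\mathbb P_0$. So for some finite $n$, some arm is returned by time $n$ with probability above $1/2-\varepsilon$. This probability is continuous in $\theta$, and an arbitrarily small $\theta$ of the appropriate sign makes that arm suboptimal.

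## 5 Conclusion

Two scalar inequalities lead to a single recursion, which gives all the concentration needed for SE and SR with either estimator. It proves the fixed-budget theorem of Yu et al. in full. It also proves a corrected form of their fixed-confidence theorem, whose unrestricted form no algorithm can satisfy. We do not claim that the logarithmic loss for EA is optimal.
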